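# Approximation Thresholds for the Mixed Vertex Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well mixed vertex packing can be approximated when its binary part is easy. Suppose that the graph induced by the binary vertices ranges over a class that is closed under disjoint union and on which weighted vertex packing is polynomially solvable. Let $\chi$ be the supremum of the fractional chromatic number on this class. The star inequalities of Atamtürk, Nemhauser and Savelsbergh yield the approximation ratio $2-1/\chi$, and every smaller ratio is NP-hard. If the whole conflict graph is perfect with clique number at most $\omega\ge3$, the threshold is $2-1/(\omega-1)$, already on comparability graphs. Both hardness results use the recent Unique Games Theorem. They come from a reduction that turns every integrality gap of the star relaxation into a hardness gap. Unconditionally, the same gaps persist, up to any $\varepsilon>0$, for linear extended formulations of size less than $2^{L^{\gamma}}$, where $L$ is the number of variables and $\gamma>0$ depends on the gap instance and on $\varepsilon$.

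KEY WORDS: mixed vertex packing, star inequalities, perfect graphs, hardness of approximation, extended formulations.

## 1 Introduction

We study the worst-case strength of the star inequalities for the *mixed vertex packing problem* (MVPP) of Atamtürk, Nemhauser and Savelsbergh [1]. The problem is

$$z=\max\{cx+dy:(x,y)\in \mathrm{MVP}\},$$

where

$$\begin{aligned}\mathrm{MVP}=\{x\in\{0,1\}^N,\ y\in\mathbb R^M:\quad x_i+x_j&\le1, &&(i,j)\in E,\\ a_{ik}x_i+y_k&\le u_k, &&(i,k)\in F,\\ 0\le y_k&\le u_k, &&k\in M\}.\end{aligned}$$

All data are rational, $c,d\ge0$, and $0<a_{ik}\le u_k$. The *mixed conflict graph* is $G=(N\cup M,E\cup F)$, and we call $H=(N,E)$ the *binary graph*. For $k\in M$ and neighbors $i_1,\dots,i_t$ of $k$ with $a_{i_1k}<\dots<a_{i_tk}$, the *star inequality* is

$$\sum_{j=1}^t(a_{i_jk}-a_{i_{j-1}k})x_{i_j}+y_k\le u_k,\qquad\text{where }a_{i_0k}=0.\tag{1}$$

These are also known as mixing inequalities [8]. It is shown in [1] that they can be separated in polynomial time and that, with the bounds, they describe $conv(\mathrm{MVP})$ when $E=\emptyset$. It is also shown there that MVPP is polynomially solvable when $G$ is bipartite. Section 5 of the April 1998 version conjectures the same for chordal graphs, for comparability graphs, and possibly for all perfect graphs.

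We determine how far these results extend. Let $\mathrm{STAB}(H)$ be the convex hull of the packings (independent sets) of $H$. The *star relaxation* consists of $x\in\mathrm{STAB}(H)$, $0\le y\le u$, and the inequalities (1). Its optimal value is $z^*$. We say that a problem has *threshold* $\rho$ if it has a polynomial time $\rho$-approximation algorithm and every constant ratio in $[1,\rho)$ is NP-hard to achieve. Our main results are the following.

1. Let the binary graph range over a class that is closed under disjoint union and on which weighted vertex packing is polynomially solvable. Then MVPP has threshold $2-1/\chi$, where $\chi$ is the supremum of the fractional chromatic number $\chi_f$ on the class. Table 1 gives examples.
2. On perfect mixed conflict graphs with clique number at most $\omega\ge3$, MVPP has threshold $2-1/(\omega-1)$. The same holds on comparability graphs. Unless P = NP, the conjecture of [1] therefore fails for both classes.
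3. Rounding the star relaxation attains both thresholds. Moreover, every fixed instance with $z<z^*$ gives rise to instances on which the values $z$ and $z^*$ are, up to $\varepsilon$, NP-hard to tell apart. Their binary graphs are disjoint copies of the original one. Small linear extended formulations cannot tell these values apart either.

| Binary graphs | Threshold |
|---|---|
| no edges [1] | $1$ |
| matchings, forests, or bipartite graphs | $3/2$ |
| disjoint unions of 5-cycles | $8/5$ |
| treewidth at most $k$ | $2-1/(k+1)$ |
| perfect, with clique number at most $q$ | $2-1/q$ |
| interval graphs, chordal graphs, or line graphs | $2$ |

Table 1: Thresholds when the mixed edges are unrestricted.

The NP-hardness claims above use the Unique Games Theorem, proved in the recent preprint [17]. They may also be read as consequences of Khot's conjecture [11]. The lower bounds on formulations do not use [17]. Neither does Theorem 3.9, which gives NP-hardness within $2-\varepsilon$ on comparability graphs and so suffices to refute the conjecture there.

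The closest earlier results concern graphs with a given $k$-coloring. Hochbaum [10] approximates vertex packing on them within $k/2$ and vertex cover within $2-2/k$. Feige and Reichman [6] show that $k/2$ is optimal under Khot's conjecture. The value $3/2$, for the class of all bipartite binary graphs and for perfect graphs with $\omega=3$, can be deduced from the case $k=3$ of these results. Singh [19] shows that the edge relaxation of vertex cover has gap $2-2/\chi_f$, and our tight example uses fractional clique weights as his does.

Kumar, Manokaran, Tulsiani and Vishnoi [15] convert integrality gaps of monotone packing and covering problems into hardness gaps. Their reduction does not preserve the components of the binary graph, which is what we need. To preserve them we use the subcube test of Bansal and Khot [3], in the form given by Svensson [20]. Bazzi, Fiorini, Pokutta and Svensson [4] used that test to bound the size of linear programs for vertex cover.

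Section 2 gives the rounding algorithm and the exact gap of the star relaxation. Section 3 contains the lower bounds. Section 4 records some further consequences and an open question.

We write $n=|N|$ and $[K]=\{1,\dots,K\}$. We set $a_{ik}=0$ for $(i,k)\notin F$, and a maximum over the empty set is $0$. For $A\subseteq N$, let $c(A)=\sum_{i\in A}c_i$ and

$$\alpha(A)=\max\{c(P):P\subseteq A\text{ is a packing}\},\qquad g(A)=\sum_{k\in M}d_k\Big(u_k-\max_{i\in A}a_{ik}\Big).$$

The function $g$ is nonnegative and nonincreasing, and we put $D=g(\emptyset)$. A packing $P$ extends to a solution of value $c(P)+g(P)$. Hence

$$\alpha(A)+g(A)\le z\qquad\text{for all }A\subseteq N.\tag{2}$$

## 2 The star relaxation

For $x\in[0,1]^N$ and $\theta\in[0,1]$, let $N_\theta=\{i\in N:x_i>\theta\}$. The first lemma expresses the known link between star inequalities and submodular functions [12].

**Lemma 2.1** *The value of the star relaxation is*

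$$z^*=\max_{x\in\mathrm{STAB}(H)}\Big\{cx+\int_0^1g(N_\theta)\,d\theta\Big\}.$$

*Proof.* Fix $x$ and $k$. The union of the rectangles $[0,a_{ik}]\times[0,x_i]$, over the neighbors $i$ of $k$, has area $\int_0^1\max_{i\in N_\theta}a_{ik}\,d\theta$. The sum in (1) is the total area of the rectangles $[a_{i_{j-1}k},a_{i_jk}]\times[0,x_{i_j}]$. These have disjoint interiors and lie in the union. They cover it when $i_1,\dots,i_t$ index the distinct maximal rectangles. So the largest value allowed for $y_k$ is $u_k-\int_0^1\max_{i\in N_\theta}a_{ik}\,d\theta$, which lies in $[0,u_k]$. □

**Algorithm 1** Rounding the star relaxation

1. Find an optimal solution $(x,y)$ of the star relaxation.
2. For $A=N$, and for each of the at most $n+1$ distinct sets $A=N_\theta$, find a packing $P\subseteq A$ with $c(P)=\alpha(A)$.
3. Among these packings, take one maximizing $c(P)+g(P)$. Return it with $y_k=u_k-\max_{i\in P}a_{ik}$.

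The algorithm runs in polynomial time on any class of binary graphs on which weighted vertex packing is polynomially solvable. For Step 1, this follows from the equivalence of optimization and separation [7] and from the separation algorithm of [1]. For Step 2, set the weights outside $A$ to zero.

Let $\hat z$ be the value returned. Since $x$ is a convex combination of packings, $\alpha(A)\ge\sum_{i\in A}c_ix_i$ for every $A$. Therefore

$$\hat z\ge\alpha(N)\ge cx,\qquad \hat z\ge\sum_{i\in N_\theta}c_ix_i+g(N_\theta)\quad(0\le\theta\le1).\tag{3}$$

Recall that $\chi_f(H)$ is the least total weight of a nonnegative combination of packings that covers each vertex at least once. By duality, it is also the maximum of $c(N)$ over all $c\ge0$ with $\alpha(N)\le1$.

**Theorem 2.2** *Let $N\neq\emptyset$. Then $z^*\le(2-1/\chi_f(H))\,\hat z$. For every $H$, there is an instance $I_H$ with binary graph $H$, $z=1$, and $z^*=2-1/\chi_f(H)$.*

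*Proof.* Write $\chi=\chi_f(H)$. If $E=\emptyset$, then $\chi=1$ and $\hat z\ge c(N_\theta)+g(N_\theta)$. Integrating over $\theta$ gives $\hat z\ge z^*$.

Otherwise $\chi\ge2$. Integrating the second part of (3) and using Lemma 2.1, we get

$$z^*-\hat z\le\sum_{i\in N}c_ix_i(1-x_i).$$

From $(x_i-1/\chi)^2\ge0$ we have $x_i(1-x_i)\le(1-2/\chi)x_i+1/\chi^2$. Also $cx\le\hat z$ and $c(N)\le\chi\,\alpha(N)\le\chi\hat z$. Thus

$$z^*-\hat z\le\Big(1-\frac2\chi\Big)\hat z+\frac{\hat z}{\chi}=\Big(1-\frac1\chi\Big)\hat z.$$

To construct $I_H$, choose a rational $c\ge0$ with $\alpha(N)=1$ and $c(N)=\chi$. Add one continuous vertex $k$, with $d_k=u_k=1$ and $a_{ik}=1$ for all $i\in N$. Then $z=1$. An optimal fractional coloring shows that the vector with all entries $1/\chi$ lies in $\mathrm{STAB}(H)$. By Lemma 2.1, $z^*\ge1+(1-1/\chi)$, and equality follows from the first part. □

When all of $G$ is perfect, a coloring of $G$ improves the ratio.

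**Theorem 2.3** *If $G$ is perfect with clique number at most $\omega$, where $\omega\ge3$, then a solution of value $\hat z$ with $z^*\le(2-1/(\omega-1))\,\hat z$ can be found in polynomial time.*

*Proof.* On perfect graphs, maximum weight packings and optimal colorings can be found in polynomial time [7]. Color $G$ with $\omega$ colors. Each color class gives a feasible solution, in which its variables are at their upper bounds and all others are zero. The values of these solutions sum to $c(N)+D$. Return the best among them and the output of Algorithm 1. Then (3) holds, and $c(N)+D\le\omega\hat z$.

Let $q=\omega-1\ge2$ and $b=1/q^2$. Integrate (3) over $[0,1-b]$, and use $g\le D$ on $[1-b,1]$. This gives

$$z^*-(1-b)\hat z\le\sum_{i\in N}c_i\big(x_i-x_i\min\{x_i,1-b\}\big)+bD.$$

The coefficient of $c_i$ is either $x_i(1-x_i)$ or $bx_i$, and both are at most $(1-2/q)x_i+b$. Hence

$$z^*\le\Big(1-b+1-\frac2q+b(q+1)\Big)\hat z=\Big(2-\frac1q\Big)\hat z.\qquad\square$$

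The *covering version* of MVPP minimizes $c(\mathbf 1-x)+d(u-y)$ over MVP. Its ratio does not depend on $\chi_f$.

**Proposition 2.4** *Algorithm 1 satisfies $c(N)+D-\hat z\le\frac43\,(c(N)+D-z^*)$.*

*Proof.* Average (3) over $\theta\in[0,3/4]$. Since $D-g\ge0$,

$$c(N)+D-\hat z\le\sum_{i\in N}c_i\Big(1-\tfrac43x_i\min\{x_i,\tfrac34\}\Big)+\tfrac43\int_0^1\big(D-g(N_\theta)\big)\,d\theta.$$

If $x_i\ge3/4$, the coefficient of $c_i$ is $1-x_i$. Otherwise it is $1-\frac43x_i^2$, which is at most $\frac43(1-x_i)$ because $(x_i-\frac12)^2\ge0$. Lemma 2.1 completes the proof. □

## 3 Lower bounds

The gap of $I_H$ is closed by the single valid inequality $cx+y_k\le1$, which is one of the lifted inequalities of [1]. One might hope that such inequalities improve the worst-case ratio. The following example shows why they need not.

**Example.** Take $h$ disjoint cliques, each with vertex set $\mathbb Z_q$, and give every binary vertex the objective coefficient $1/h$. For each $Z\in\mathbb Z_q^h$, add a continuous vertex with bound $1$ and objective coefficient $q^{-h}$. For every $j$, join it to vertex $Z_j$ of clique $j$ by an edge of weight $1$. A packing of size $s$ has value $s/h+(1-1/q)^s$. By convexity, this is at most $1+(1-1/q)^h$.

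The point $x\equiv1/q$, $y\equiv1-1/q$ has value $2-1/q$. Its projection onto $(x,y_Z)$ is the average of the $q$ solutions that select $Z+\beta\mathbf 1$, $\beta\in\mathbb Z_q$. So it satisfies every valid inequality with at most one continuous variable. These include the mixed clique, strengthened star, and lifted bound inequalities of [1]. □

We show that copying an instance in a more careful way defeats all efficient methods. An *expansion* of an instance $I$ is an instance $J$ of the following form.

- Its binary graph consists of disjoint copies of $H$. Its continuous vertices form copies of $M$, with the bounds $u_k$.
- Every mixed edge joins a copy of some $i$ to a copy of some $k$ with $(i,k)\in F$, and has weight $a_{ik}$.
- Its objective is the average of $cx$ over the copies of $H$ plus the average of $dy$ over the copies of $M$. Each average is taken under some probability distribution.

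In particular, an expansion has the same totals $c(N)$ and $D$ as $I$.

A *linear formulation* of size $r$ for a set is a superset of it that is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. A *semidefinite formulation* of size $r$ uses an affine slice of the cone of $r\times r$ positive semidefinite matrices instead. A formulation of MVP may depend arbitrarily on the constraints, but not on the objective. Its *gap* is the supremum, over $c,d\ge0$, of the ratio of its optimum to $z$.

**Theorem 3.1** *Fix an instance $I$ and a number $\varepsilon$ with $0<2\varepsilon<z^*(I)-z(I)$.*

1. *It is NP-hard to distinguish expansions $J$ of $I$ with $z(J)\ge z^*(I)-\varepsilon$ from those with $z(J)\le z(I)+\varepsilon$.*
2. *There is $\gamma>0$ such that, for infinitely many $L$, some mixed vertex packing set with $L$ variables has the following property. For every linear formulation $Q$ of size less than $2^{L^\gamma}$, some objective makes the set an expansion $J$ of $I$ with $z(J)\le z(I)+\varepsilon$, while $Q$ contains a point of value at least $z^*(I)-\varepsilon$.*

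### 3.1 Unique games

Let $V$ and $W$ be disjoint finite sets. A *constraint* is a triple $e=(v,w,\pi)$ with $v\in V$, $w\in W$, and $\pi$ a permutation of $[R]$. A *labeling* $\sigma:V\cup W\to[R]$ satisfies $e$ if $\sigma(w)=\pi(\sigma(v))$. A *game* $\Gamma$ is a rational probability distribution on constraints. Let $\mathrm{val}_\Gamma(\sigma)$ be the probability that $\sigma$ satisfies a random constraint, and let $\mathrm{val}(\Gamma)=\max_\sigma\mathrm{val}_\Gamma(\sigma)$.

**Theorem 3.2** (Unique Games Theorem [17]) *For every $\zeta\in(0,1/2)$, there is $R$ for which it is NP-hard to distinguish $\mathrm{val}(\Gamma)\ge1-\zeta$ from $\mathrm{val}(\Gamma)\le\zeta$.*

Give $[K]^R$ the uniform measure. For $f:[K]^R\to\{0,1\}$, with orthogonal (Efron–Stein) decomposition $f=\sum_{U\subseteq[R]}f_U$, define

$$\mathrm{Inf}_r^{\Delta}(f)=\sum_{U\ni r,\ |U|\le\Delta}\mathbb E f_U^2.$$

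These numbers sum over $r$ to at most $\Delta$. For $X\in[K]^R$ and a sequence $S$ of elements of $[R]$, let $[X,S]$ be the subcube $\{Y:Y_r=X_r\text{ for all }r\notin S\}$. We need the following form of the "It Ain't Over Till It's Over" theorem of Mossel, O'Donnell and Oleszkiewicz [16].

**Theorem 3.3** ([20, Theorem 4.1]) *For all $K$ and $\delta>0$, there are $\eta\in(0,1]$ and positive integers $t,\Delta$ such that the following holds whenever $\delta R$ is an integer. Let $f_1,\dots,f_t:[K]^R\to\{0,1\}$ each have mean at least $\delta$. Suppose that for each $r$, at most one index $j$ has $\mathrm{Inf}^\Delta_r(f_j)>\eta$. Then, for independent uniform $X\in[K]^R$ and $S\in[R]^{\delta R}$,*

$$\Pr\big[f_1,\dots,f_t\text{ all vanish on }[X,S]\big]\le\delta.$$

For part 2 of Theorem 3.1, the next lemma replaces Theorem 3.2. It is a direct combination of results in [5] and [14]. Let $\xi^\sigma$ be the 0-1 vector, indexed by all possible constraints, that records which of them $\sigma$ satisfies.

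**Lemma 3.4** *For every $\zeta\in(0,1/4]$, there are $\gamma_1>0$ and a power of two $R\ge1/\zeta$ such that the following holds for infinitely many $\nu=|V|=|W|$. If $U$ is a linear formulation of size less than $2^{\nu^{\gamma_1}}$ for the set of vectors $\xi^\sigma$, then there are a game $\Gamma$ with $\mathrm{val}(\Gamma)\le\zeta$ and a point $\xi\in U$ with $\mathbb E_{e\sim\Gamma}\,\xi_e>1-\zeta$.*

*Proof.* Charikar, Makarychev and Makarychev [5] give $R=2^\ell$, $\gamma_0>0$, and games $\Gamma_0$ on an arbitrarily large number $\nu_0$ of vertices, with value at most $\zeta$ and Sherali–Adams value at least $1-\zeta/2$. The latter means that there is a linear functional $\tilde{\mathbb E}$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\,\mathrm{val}_{\Gamma_0}\ge1-\zeta/2$, that is nonnegative on nonnegative functions of at most $\nu_0^{\gamma_0}$ labels. We may take these games to be bipartite, since keeping only the constraints across a maximum cut at most doubles both errors. A random labeling shows that $R\ge1/\zeta$.

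Encode labelings by $n_0=\ell\nu_0$ bits, and let $f=1-\zeta-\mathrm{val}_{\Gamma_0}$. Then $1/2\le f\le1$, $\deg f\le2\ell$, and $\tilde{\mathbb E}f\le-\zeta/2$. So, for large $\nu_0$, the function $f/\mathbb Ef+1/n_0$ is not a sum of nonnegative functions of at most $\nu_0^{\gamma_0}$ bits each.

In this situation, Theorem 1.7 of Kothari, Meka and Raghavendra [14] gives $b=O(\log n_0)$ and a map $\psi:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ for which the matrix

$$\Big(f\big(\psi(p_1,p'_1),\dots,\psi(p_{n_0},p'_{n_0})\big)\Big)_{p,p'\in(\{0,1\}^b)^{n_0}}\tag{4}$$

has nonnegative rank at least $2^{\Omega(b(\nu_0^{\gamma_0}-16\ell))}$.

Replace each vertex $v$ by the vertices $(v,o)$, $o\in(\{0,1\}^b)^\ell$, and pad both sides to size $\nu=\nu_02^{b\ell}=\nu_0^{O(1)}$. Let $p_v$ denote the $\ell$ blocks of $p$ belonging to $v$. A row $p$ defines a copy $\Gamma_p$ of $\Gamma_0$ on the vertices $(v,p_v)$. A column $p'$ defines a labeling $\sigma_{p'}$, which gives $(v,o)$ the label $(\psi(o_j,p'_{v,j}))_{j\le\ell}$. The $(p,p')$ entry of (4) is then $1-\zeta-\mathrm{val}_{\Gamma_p}(\sigma_{p'})$.

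Suppose that a formulation of size $r$ satisfies all the inequalities $\mathbb E_{e\sim\Gamma_p}\xi_e\le1-\zeta$. By Farkas' lemma, the slack of each is a nonnegative combination of the $r$ slacks of the formulation and the constant $1$, as in [21]. So (4) has nonnegative rank at most $r+1$, and the lemma follows. □

### 3.2 The reduction

Fix $I$, and let $x^*$ be a rational maximizer in Lemma 2.1. Choose $K\ge2$ and packings $P_1,\dots,P_K$, not necessarily distinct, such that each $i$ lies in exactly $Kx^*_i$ of them. For $\beta\in[K]$, let $A_\beta=\{i:\beta\le Kx_i^*\}$. Since $N_\theta=A_\beta$ for $(\beta-1)/K\le\theta<\beta/K$,

$$z^*(I)=cx^*+g^*,\qquad\text{where }g^*=\frac1K\sum_{\beta\in[K]} g(A_\beta).$$

Each $i$ lies in as many sets $A_\beta$ as packings $P_\beta$. So there is a permutation $\phi_i$ of $[K]$ such that

$$i\in P_\beta\iff i\in A_{\phi_i(\beta)}.\tag{5}$$

These permutations allow the binary vertices of the expansion to follow the packings $P_\beta$ while its continuous vertices follow the nested sets $A_\beta$.

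Choose $\delta\in\{\frac12,\frac14,\dots\}$ with $\delta(c(N)+2nD)\le\varepsilon/2$, and take $\eta,t,\Delta$ from Theorem 3.3. Put $s=t/\delta$ and $\lambda=n\Delta/\eta$. Choose $\zeta>0$ with

$$\zeta\le\min\{\delta,1/4\},\qquad s^2\lambda^2c(N)\,\zeta\le\varepsilon/2.$$

Take $R$ from Theorem 3.2 for part 1, and from Lemma 3.4 for part 2. In the second case $\delta R$ is an integer. In the first we arrange this by replacing $[R]$ with $[R]\times[1/\delta]$ and letting the permutations act on the first coordinate. This does not change the value of a game.

**Constraints.** A *test* is a sequence $\tau=(e_1,\dots,e_s)$ of possible constraints $e_j=(v,w_j,\pi_j)$ with a common vertex $v$. Create

- a copy of $H$ for every $(\tau,X,S)$, where $\tau$ is a test, $X\in[K]^R$, and $S\in[R]^{\delta R}$;
- a copy of $M$ for every $(w,Z)$, where $w\in W$ and $Z\in[K]^R$.

We say that the binary vertex $(\tau,X,S,i)$ *reaches* $(w,Z)$ if, for some $j$,

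$$w=w_j\qquad\text{and}\qquad Z_{\pi_j(r)}=\phi_i(X_r)\ \text{ for all }r\notin S.\tag{6}$$

In that case, for each $(i,k)\in F$, we join it to $(w,Z,k)$ by an edge of weight $a_{ik}$. These constraints do not depend on the game, and their number is polynomial in $|V|+|W|$.

**Objective.** Define the linear functions

$$B_\tau=\mathbb E_{X,S}\sum_{i\in N}c_i\,x_{\tau,X,S,i},\qquad C_w=\mathbb E_Z\sum_{k\in M}d_k\,y_{w,Z,k},$$

where $X,S,Z$ are uniform. Given a game $\Gamma$, draw $v$ from its marginal under $\Gamma$. Then draw $e_1,\dots,e_s$ independently from $\Gamma$ conditioned on $v$. Each $e_j$ has distribution $\Gamma$. The objective

$$\mathbb E_\tau\Big[B_\tau+\frac1s\sum_{j=1}^sC_{w_j}\Big]\tag{7}$$

defines an expansion $J_\Gamma$ of $I$, which can be computed in polynomial time.

**Lemma 3.5** *For every labeling $\sigma$, there is a feasible point that satisfies, with $\xi=\xi^\sigma$,*

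$$C_w\ge g^*\ \text{ for all }w,\qquad B_\tau\ge(1-\delta)\,cx^*\Big(1-\sum_{j=1}^s(1-\xi_{e_j})\Big)\ \text{ for all }\tau.\tag{8}$$

*Proof.* In the copy $(\tau,X,S)$, select the packing $P_{X_{\sigma(v)}}$ if $\sigma$ satisfies all constraints of $\tau$ and $\sigma(v)\notin S$. Otherwise select nothing. Set

$$y_{w,Z,k}=u_k-\max\{a_{ik}:i\in A_{Z_{\sigma(w)}}\}.$$

Suppose that a selected vertex $(\tau,X,S,i)$ reaches $(w,Z)$. Taking $r=\sigma(v)$ in (6) gives $Z_{\sigma(w)}=\phi_i(X_{\sigma(v)})$. By (5), $i\in A_{Z_{\sigma(w)}}$. So all mixed edge inequalities hold.

Since $Z_{\sigma(w)}$ is uniform, $C_w=g^*$. We have $\Pr[\sigma(v)\in S]\le\delta$, so $B_\tau\ge(1-\delta)cx^*$ if $\sigma$ satisfies all of $\tau$. For any other test, the bound in (8) is nonpositive. □

**Lemma 3.6** *If $\mathrm{val}(\Gamma)\le\zeta$, then $z(J_\Gamma)\le z(I)+\varepsilon$.*

*Proof.* Fix a feasible point. Let $f_{w,i}(Z)=0$ if some selected copy of $i$ reaches $(w,Z)$, and let $f_{w,i}(Z)=1$ otherwise. Let $T\subseteq N$. If $f_{w,i}(Z)=0$ for all $i\in T$, then $\sum_kd_ky_{w,Z,k}\le g(T)$. In any case this sum is at most $D$. Hence

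$$C_w\le g(T)+D\sum_{i\in T}\mathbb Ef_{w,i}\qquad\text{for all }w\in W,\ T\subseteq N.\tag{9}$$

Let $\Lambda_w=\{r:\mathrm{Inf}_r^\Delta(f_{w,i})>\eta\text{ for some }i\in N\}$, so that $|\Lambda_w|\le\lambda$. Call a test *exceptional* if $\pi_j^{-1}(\Lambda_{w_j})$ meets $\pi_l^{-1}(\Lambda_{w_l})$ for some $j\ne l$.

We first bound the probability of an exceptional test. Let $p$ be the probability that these sets meet for $(j,l)=(1,2)$. Label each $w$ by a uniform element of $\Lambda_w$. Independently, for each $v$, draw a constraint $(v,w',\pi')$ from $\Gamma$ conditioned on $v$, and label $v$ by a uniform element of $\pi'^{-1}(\Lambda_{w'})$. Where these choices are undefined, use any label. The expected value of this labeling is at least $p/\lambda^2$. Thus $p\le\lambda^2\zeta$, and a random test is exceptional with probability at most $s^2\lambda^2\zeta$.

Now fix a test $\tau$, and define

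$$T=\{i\in N:\text{fewer than }t\text{ indices }j\text{ have }\mathbb Ef_{w_j,i}\ge\delta\}.$$

For $i\in T$, we have $\frac1s\sum_j\mathbb Ef_{w_j,i}\le t/s+\delta=2\delta$. So (9) gives

$$\frac1s\sum_{j=1}^sC_{w_j}\le g(T)+2\delta nD.\tag{10}$$

Suppose that $\tau$ is not exceptional, and let $i\notin T$. Define $f_j(Y)=f_{w_j,i}(Z)$, where $Z_{\pi_j(r)}=Y_r$ for all $r$. Then $\mathrm{Inf}^\Delta_r(f_j)=\mathrm{Inf}^\Delta_{\pi_j(r)}(f_{w_j,i})$, so for each $r$ at most one of these influences exceeds $\eta$. At least $t$ of the functions $f_j$ have mean at least $\delta$.

If $(\tau,X,S,i)$ is selected, then by (6) every $f_j$ vanishes on $[\phi_i(X),S]$, where $\phi_i$ acts on each coordinate. Since $\phi_i(X)$ is uniform, Theorem 3.3 shows that this happens with probability at most $\delta$ over $(X,S)$. In every copy of $H$, the selected vertices that lie in $T$ form a packing. Therefore

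$$B_\tau\le\alpha(T)+\delta c(N).$$

By (10) and (2), the bracket in (7) is at most $z(I)+\delta(c(N)+2nD)\le z(I)+\varepsilon/2$.

For an exceptional test we use $B_\tau\le c(N)$, which raises this bound by at most $c(N)$. So (7) is at most $z(I)+\varepsilon/2+s^2\lambda^2\zeta\,c(N)\le z(I)+\varepsilon$. □

*Proof of Theorem 3.1.* Suppose that $(x,y)$ and a real vector $\xi$ satisfy (8), and that $\mathbb E_{e\sim\Gamma}\xi_e\ge1-\zeta$. Then the objective (7) is at least

$$(1-\delta)(1-s\zeta)\,cx^*+g^*\ge z^*(I)-(\delta+s\zeta)\,c(N)\ge z^*(I)-\varepsilon.\tag{11}$$

Part 1 follows from (11), Lemmas 3.5 and 3.6, and Theorem 3.2.

For part 2, take $|V|=|W|=\nu$ as in Lemma 3.4. The set constructed above has $L=\nu^{\Theta(1)}$ variables. Given a formulation $Q$ of it, let $U$ be the set of $\xi$ for which some $(x,y)\in Q$ satisfies (8). By Lemma 3.5, $U$ contains every $\xi^\sigma$. Its size exceeds that of $Q$ by $\nu^{O(1)}$, so it is less than $2^{\nu^{\gamma_1}}$ when $\gamma$ is small and $\nu$ is large. Lemma 3.4 gives a game $\Gamma$ and a point $\xi\in U$. Lemma 3.6 bounds $z(J_\Gamma)$ from above, and (11) bounds the value of the corresponding point of $Q$ from below. □

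### 3.3 Thresholds

**Corollary 3.7** *Let $\mathcal H$ be a class of graphs that is closed under disjoint union and on which weighted vertex packing is polynomially solvable. Let $\chi=\sup_{H\in\mathcal H}\chi_f(H)$, and restrict the binary graph to $\mathcal H$.*

1. *MVPP has threshold $2-1/\chi$, where $1/\infty=0$.*
2. *If some graph in $\mathcal H$ has an edge, the covering version has threshold $4/3$.*
3. *For every $\rho<2-1/\chi$, there are $\gamma>0$ and, for infinitely many $L$, a set MVP with $L$ variables for which all linear formulations of size less than $2^{L^\gamma}$ have gap greater than $\rho$.*

*Proof.* The algorithms are given by Theorem 2.2 and Proposition 2.4. If $\chi=1$, there is nothing more to prove. Otherwise, for parts 1 and 3, let $\rho<2-1/\chi$, and choose $H\in\mathcal H$ with an edge such that $2-1/\chi_f(H)>\rho$. Apply Theorem 3.1 to $I_H$ with a small $\varepsilon$. The binary graphs of its expansions belong to $\mathcal H$.

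For part 2, put $c_i=1$ on the two ends of an edge of $H$ and $c_i=0$ elsewhere. Join one continuous vertex to both ends, with all its data equal to $1$. Then $c(N)+D=3$, $z=1$, and $z^*\ge3/2$. By Theorem 3.1, it is NP-hard to distinguish covering cost at most $3/2+\varepsilon$ from covering cost at least $2-\varepsilon$. □

To control the whole conflict graph, we add light edges. For $\kappa\in(0,1)$, the *$\kappa$-completion* of an instance has an additional edge of weight $\kappa u_k$ between each nonadjacent pair $i\in N$, $k\in M$. This shrinks the feasible set. If $(x,y)$ was feasible, then $(x,(1-\kappa)y)$ is feasible for the completion. So the new optimum lies between $(1-\kappa)z$ and $z$.

Similarly, if $Q'$ is a formulation of the completion, then $\{(x,y)\ge0:(x,(1-\kappa)y)\in Q'\}$ is a formulation of the original set. Its size is larger by at most the number of variables, and its optimum is at most $1/(1-\kappa)$ times that of $Q'$. Thus lower bounds on ratios and on gaps pass to completions with a loss of a factor $1-\kappa$.

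Suppose that the binary graph is a disjoint union of cliques of size $q$. Then the completed conflict graph has clique number $q+1$. It is a comparability graph: order each clique linearly, and direct all mixed edges toward $M$. It is also a cograph, being the join of a union of cliques with an independent set.

**Corollary 3.8** *Let $\omega\ge3$. On perfect mixed conflict graphs with clique number at most $\omega$, MVPP has threshold $2-1/(\omega-1)$. The same holds for comparability graphs and for cographs. On each of these classes, the conclusion of Corollary 3.7(3) holds for every $\rho<2-1/(\omega-1)$.*

*Proof.* Theorem 2.3 gives the algorithm. For the lower bounds, apply Theorem 3.1 to $I_H$ with $H=K_{\omega-1}$, and take $\kappa$-completions with $\kappa$ small. □

At $\omega=2$ the formula equals $1$, in agreement with the polynomial algorithm of [1] for bipartite graphs.

### 3.4 Large cliques

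The limiting value $2$ has a shorter proof that avoids unique games and also covers semidefinite formulations.

**Theorem 3.9** *For every $\varepsilon\in(0,1)$, there are $\omega$ and $\gamma>0$ such that the following hold on comparability graphs with clique number $\omega$. Approximating MVPP within $2-\varepsilon$ is NP-hard. For infinitely many $L$, there is a set MVP with $L$ variables for which all semidefinite formulations of size less than $2^{L^\gamma}$ have gap greater than $2-\varepsilon$.*

*Proof.* Consider systems of equations over $\mathbb F_2$ in $\nu$ variables, with three variables in each equation. Call a system *unsatisfiable in the strong sense* if no assignment satisfies more than $3/4$ of it. We use three known results, in which $\zeta\in(0,1/4)$ is any constant.

- It is NP-hard to distinguish such systems from those in which a $1-\zeta$ fraction of the equations can be satisfied [9].
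- There is $\alpha_0>0$ such that, for large $\nu$, every semidefinite relaxation of size less than $\exp(\alpha_0\nu/\log^2\nu)$ has value above $1-\zeta$ on some such system [13, Theorem 2.1].
- Draw a tuple $v$ of $\ell$ independent equations from such a system, and draw a tuple $w$ consisting of one random variable from each. Let $a(v)$ be any choice of a satisfying assignment for each equation of $v$, and let $a'(w)\in\mathbb F_2^\ell$ be arbitrary. Then the restriction $a(v)|_w$ equals $a'(w)$ with probability at most $\lambda_0^\ell$, for an absolute constant $\lambda_0<1$. This is parallel repetition [18], applied to a game of value at most $11/12$.

Fix a small rational $p\in(0,1/4)$. Choose $h$ with $(1-p)^h\le p$, then $\ell$ with $h\lambda_0^\ell\le p$, and put $\zeta=p/\ell$.

For each $\ell$-tuple $v$ of possible equations, create a clique of $4^\ell$ binary vertices $(v,a)$, one for each choice $a$ of satisfying assignments. For each $\ell$-tuple $w$ of variables and each $Z\subseteq\mathbb F_2^\ell$, create a continuous vertex $(w,Z)$ with bound $1$. Join $(v,a)$ to $(w,Z)$, with weight $1$, if each $w_j$ occurs in $v_j$ and $a|_w\in Z$. A system defines the objective

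$$\mathbb E_v\sum_ax_{v,a}+\mathbb E_w\mathbb E_Z\,y_{w,Z},$$

where $Z$ contains each element independently with probability $p$.

Given an assignment $\sigma$, select $(v,\sigma|_v)$ whenever $\sigma$ satisfies all of $v$. Set $y_{w,Z}=1$ if $\sigma|_w\notin Z$, and $y_{w,Z}=0$ otherwise. This point is feasible. If $\xi_e$ indicates that $\sigma$ satisfies equation $e$, then

$$\sum_ax_{v,a}\ge1-\sum_{j=1}^\ell(1-\xi_{v_j})\ \text{ for all }v,\qquad\mathbb E_Z\,y_{w,Z}\ge1-p\ \text{ for all }w.\tag{12}$$

Whenever (12) holds and $\xi$ has average at least $1-\zeta$ on the system, the objective is at least $2-2p$.

Now take a system that is unsatisfiable in the strong sense, and any feasible point. Let $\Lambda_w$ be the set of restrictions $a|_w$ of the selected vertices $(v,a)$ for which each $w_j$ occurs in $v_j$. Let $\beta_w$ be the probability, given $w$, that the clique of $v$ contains a selected vertex. The objective is at most

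$$\mathbb E_w\big[\beta_w+(1-p)^{|\Lambda_w|}\big].$$

The bracket is at most $1+p$ if $|\Lambda_w|\ge h$, and at most $1+\beta_w$ otherwise. Let $a(v)$ be the selected assignment where there is one, and choose $a'(w)$ uniformly from $\Lambda_w$ where this set is nonempty. The third result above gives $\mathbb E_w[\beta_w\mathbf 1\{|\Lambda_w|<h\}]\le h\lambda_0^\ell\le p$. So the objective is at most $1+2p$.

The first result now gives NP-hardness for every ratio below $(2-2p)/(1+2p)$. Adding variables $\xi\ge0$ and the inequalities (12) to a semidefinite formulation yields a relaxation of the equation problem, with size larger by $\nu^{O(1)}$. Since $L=\nu^{\Theta(1)}$, the second result gives the same bound on the gap for a suitable $\gamma$. Finally, take $\kappa$-completions, with $p$ and $\kappa$ small. □

## 4 Extensions

The method also applies to planar binary graphs, on which vertex packing is NP-hard. Since $K_4$ is planar, Theorem 3.1 shows that every ratio below $7/4$ is NP-hard. Conversely, for every fixed $h$, the vertices of a planar graph can be split into $h$ parts so that deleting any one part leaves a graph of bounded treewidth [2]. One of these deletions loses at most a $1/h$ fraction of $z$. Since $\chi_f\le4$, applying Theorem 2.2 after each deletion gives the ratio $7/4+\varepsilon$ for every $\varepsilon>0$.

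In the applications described in [1], the quantity of interest is profit minus resource cost, that is, $z-D$. If $H$ has an edge, then $I_H$ satisfies $z-D=0<z^*-D$, and expansions preserve $D$. By Theorem 3.1, this quantity is NP-hard to approximate within any constant factor, even when the binary graph is a matching.

The chordal part of the conjecture of [1] is true for a routine reason. If $G$ is chordal, each bag of a clique tree contains at most one selected binary vertex and at most one continuous vertex, and the latter has at most $n+1$ relevant values. Standard dynamic programming on the tree therefore solves MVPP in polynomial time. If only the binary graph is required to be chordal, the threshold is $2$.

For fixed $\omega$, we have obtained the exact constant $2-1/(\omega-1)$ as an unconditional lower bound only for linear formulations. We leave open whether it also holds for semidefinite formulations of size $2^{L^\gamma}$. The proof of Theorem 3.1 shows that a semidefinite version of Lemma 3.4 would suffice.
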